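# Replica zeros of hierarchical random energy models: the Parisi function and the branching number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the complex zeros of $\langle Z^n\rangle$ near the real axis are determined by the thermodynamic limit at real replica numbers. We study Gaussian generalized random energy models whose levels freeze in order from the root. If the logarithms of the branching numbers are comparable and diverge, however slowly, we obtain the limiting distribution of the zeros in $\operatorname{Re}n<1$ for any number of levels. In the variable $\beta n=x+iy$, an absolutely continuous Parisi function $q$ produces the area density $|y|\,q'(x-|y|)/\pi$. We then treat a self-similar model of infinite depth at zero temperature, whose limit on the real axis is the same for fixed and for diverging branching number. In the diverging case the zeros fill a wedge of half-angle $\pi/4$. In the fixed case they avoid a neighbourhood of every interior point of the interval of full replica symmetry breaking, and their incident angle at its endpoint is $\pi/6$. The answer is therefore negative.

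## 1. Introduction

The replica method studies a disordered system of size $N$ through the limit
$$\lim_{N\to\infty}\frac1N\log\langle Z^n\rangle ,\tag{1}$$
where $Z$ is the partition function and $\langle\cdots\rangle$ is the disorder average. Ogure and Kabashima [1] proposed to describe the singularities of this limit by the zeros of $\langle Z^n\rangle$ in the complex $n$ plane. In a discrete random energy model (REM), they found a curve of zeros meeting the real axis at the angle $\pi/4$, at the onset of one-step replica symmetry breaking (RSB). They left open whether full RSB has a similar description. Numerical studies of $\pm J$ models on trees and hierarchical lattices found no trace of it in the zeros [2, 3].

The locus, the incident angle and the number of zeros in [1] can all be computed from the analytic branches of (1). For full RSB this recipe is ambiguous. One may approximate by $K$-step RSB and let the $K+1$ branches compete, which gives $K$ curves of zeros. If the Parisi function is analytic, one may instead continue the full RSB solution itself, which gives no zeros along the RSB interval. This raises a question that seems not to have been asked: *does the limit (1) determine the nearby zeros at all?* We show that it does not. Each prescription is correct for some models, and these models can share the same limit (1).

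We work with the generalized random energy model (GREM) [4, 5]. The closest earlier results concern zeros in the *temperature* for a single sample. Takahashi [6] predicted their distribution, and Kabluchko and Klimovsky [7] proved that it is a superposition of REM distributions. There the number of levels is fixed as $N\to\infty$, and a continuum of levels is considered afterwards. We let the number of levels grow with $N$, and the main issue is whether their contributions cancel.

Section 2 collects the tools from complex analysis. In section 3 we find the limiting zero distribution for $\operatorname{Re}n<1$ when the logarithms of the branching numbers are comparable and diverge. For a regular tree with $2^N$ leaves, this allows any depth $o(N)$. In section 4 we treat a self-similar tree at zero temperature with fixed branching number. There the contributions do cancel, and a zero-free region opens. Section 5 is a summary.

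## 2. Complex zeros and subharmonic limits

### 2.1 Brief review

Let $F_N$ be analytic on a domain and put $\Psi_N=N^{-1}\log|F_N|$. Then $(2\pi)^{-1}\Delta\Psi_N$ is the counting measure of the zeros divided by $N$. Convergence of $\Psi_N$ in $L^1_{\rm loc}$ therefore implies vague convergence of this measure.

Suppose that the $\Psi_N$ are locally uniformly bounded above, and bounded below at one point. By [8, Theorem 4.1.9], every subsequence has a further subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $\Psi$. Along it, $\limsup\Psi_N=\Psi$ almost everywhere, and
$$\limsup_N\,\sup_E\Psi_N\le\sup_E\Psi\qquad\text{for compact }E.\tag{2}$$
We use two standard principles.

**(P1)** Suppose that $\limsup\Psi_N\le\Phi$ with $\Phi$ continuous. Then $\Psi\le\Phi$, and the set $\{\Psi=\Phi\}$ is closed. By (2) and the maximum principle, it contains every connected open set on which $\Phi$ is harmonic and in which $\Psi_N\to\Phi$ at some point.

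**(P2)** If a locally uniformly bounded family of analytic functions on a domain is $O(e^{-cL})$ on a fixed disc as $L\to\infty$, then it is $O(e^{-c'L})$ on each compact subset. This is the two-constants theorem [9].

Throughout, $c$ and $C$ denote positive constants independent of $N$, which may change from line to line.

### 2.2 Simple example

Write $z=x+iy$. A second order transition at $z=m$ is modelled by $1+e^{N(z-m)^2/2}$, where the second term is present only for $x>m$ [1]. The corresponding limit is
$$\psi_m(z)=\tfrac12\operatorname{Re}(z-m)^2\,\mathbf 1_{\{s>m\}}=\tfrac12(s-m)_+^2+|y|(s-m)_+,\qquad s=x-|y|.\tag{3}$$
Its normal derivative jumps by $|z-m|$ across the two rays $x-|y|=m$. Hence $(2\pi)^{-1}\Delta\psi_m$ is the measure $|y|\,dy/\pi$ on these rays.

## 3. Replica zeros for diverging branching numbers

### 3.1 Model definition and an exact recursion for the moment

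Consider a tree of depth $K$ in which each vertex at depth $j-1$ has $b_j\ge2$ children. The edges carry independent centred Gaussian weights, of variance $\sigma_j^2>0$ at level $j$. All these parameters may depend on $N$. A configuration is a path from the root to a leaf, and its energy is minus the sum of its weights.

Fix $\beta\in(0,\infty]$ and put $X=\beta^{-1}\log Z$. At $\beta=\infty$, $X$ is the largest path sum. We study the entire function
$$F_N(z)=\langle e^{zX}\rangle ,\tag{4}$$
which equals $\langle Z^n\rangle$ for $z=\beta n$. At $\beta=\infty$ we also allow $K=\infty$, provided that $\sum_j\sigma_j\sqrt{\log(b_1\cdots b_j)}<\infty$. The path sums then converge uniformly almost surely, and $X$ has all exponential moments.

Let $X_j$ be the analogue of $X$ for the tree formed by levels $j,j+1,\dots$, with $X_{K+1}=0$. Put
$$u_j(\xi)=1-\big\langle\exp(-e^{\beta(X_j-\xi)})\big\rangle ,$$
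or $u_j(\xi)=\Pr(X_j>\xi)$ at $\beta=\infty$. Let $G_j$ be the density of a weight at level $j$. As in [10],
$$v_j=b_j\,G_j*u_{j+1},\qquad u_j=1-(1-v_j/b_j)^{b_j}=:v_j-w_j.\tag{5}$$
These three functions are entire, and they are nonincreasing on $\mathbb R$. On $\mathbb R$ we have $0\le w_j\le\min(v_j,v_j^2)$. Moreover,
$$\begin{aligned}&|w_j|\le|v_j|^2,\quad |u_j|\le2|v_j|&&\text{where }|v_j|\le1,\\ &w_j\ge v_j^2/6,\quad u_j\ge v_j/2&&\text{where }0\le v_j\le1.\end{aligned}\tag{6}$$

Level $j$ freezes at the inverse temperature $m_j=\sqrt{2\log b_j}/\sigma_j$. For $0<x<\beta$, the transform $\hat u(z)=\int_{\mathbb R}e^{z\xi}u(\xi)\,d\xi$ satisfies
$$\hat u_j(z)=\frac{\Gamma(1-z/\beta)}{z}\langle e^{zX_j}\rangle,\qquad \hat u_j=\lambda_j\hat u_{j+1}-\hat w_j,\qquad\lambda_j(z)=e^{\sigma_j^2(m_j^2+z^2)/2}.\tag{7}$$

### 3.2 Locus and number of zeros

Put $f_j=\sigma_j^2\min_{0<t\le\beta}(m_j^2+t^2)/(2t)$, which equals $\sigma_j^2m_j$ if $m_j\le\beta$. We make two assumptions.

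**(A)** We have $m_1\le m_2\le\cdots$, $\ \sum_j\sigma_j^2=O(N)$ and $N^{-1}\sum_jf_j\to f<\infty$. There is a right-continuous function $q$ such that $N^{-1}\sum_{m_j\le s}\sigma_j^2\to q(s)$ at its continuity points.

**(B)** We have $L:=\min_j\log b_j\to\infty$ and $\sup_j\log b_j=O(L)$.

A frozen level has Parisi parameter $m_j/\beta$, so $q$ is the Parisi function with its argument scaled by $\beta$. A jump of $q$ is a step of RSB, and continuous increase is full RSB. Define
$$\phi_j(s)=\sum_{k\ge j}\Big[f_ks+\frac{\sigma_k^2}2(s-m_k)_+^2\Big],\qquad \phi(s)=fs+\frac12\int(s-m)_+^2\,dq(m).\tag{8}$$
Then $\phi_1/N\to\phi$ and $\phi_1'/N\to\phi'$.

**Theorem 1.** *Assume (A) and (B). In the half-plane $x<\beta$, the functions $N^{-1}\log|F_N|$ converge in $L^1_{\rm loc}$, and pointwise on the real axis, to*
$$\Phi(x+iy)=\phi(x-|y|)+|y|\,\phi'(x-|y|).\tag{9}$$
*The counting measure of the zeros, divided by $N$, converges vaguely to $\pi^{-1}|y|\,dy\,dq(s)$ in the coordinates $y$ and $s=x-|y|$.*

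By (3), $\Phi=fx+\int\psi_m\,dq(m)$, so the second assertion follows from the first. Each step of RSB emits a pair of rays at the angles $\pm\pi/4$, and an absolutely continuous $q$ gives the area density $|y|q'(x-|y|)/\pi$.

The Parisi function can thus be measured by counting. If $s\ge0$ is a continuity point of $q$ and $s+y_*<\beta$, then
$$\frac1N\,\#\{\text{zeros with }0<y<y_*,\ -1<x-y\le s\}\longrightarrow\frac{y_*^2}{2\pi}\,q(s).\tag{10}$$

The rest of this section proves (9).

### 3.3 Upper bound

We extend the Chernoff bound for $u_j$ to a complex sector. Define $\theta<\pi/4$ by $\cos2\theta=1/L$, so that $\theta\to\pi/4$, and let
$$S=\{re^{i\vartheta}:r\ge0,\ 0\le\vartheta\le\theta\}.$$
At $\beta=\infty$ we extend the step function $u_{K+1}$ by zero to $S$.

**Lemma 1.** *Let $\zeta\in\mathbb C$ and $p\in\mathbb R$, with $p=0$ if $j=K$. If $|e^{\zeta\xi}u_{j+1}(\xi)|\le M$ on $\mathbb R\cup(p+S)$, then $|e^{\zeta\xi}v_j(\xi)|\le2\sqrt L\,|\lambda_j(\zeta)|M$ on the translate of this set by $\sigma_j^2\zeta$.*

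*Proof.* With $\tilde u(\xi)=e^{\zeta\xi}u_{j+1}(\xi)$, we have
$$e^{\zeta\xi}v_j(\xi)=\lambda_j(\zeta)\,(G_j*\tilde u)(\xi-\sigma_j^2\zeta).$$
On $\mathbb R$, $|G_j*\tilde u|\le M$. For $\xi\in p+S$, integrate $G_j(\xi-t)\tilde u(t)$ along $(-\infty,p]$ and then along the ray from $p$ through $\xi$. On this path $\operatorname{Re}(\xi-t)^2\ge|\xi-t|^2/L$, so each piece contributes at most $\sqrt L\,M$. ∎

A bar will denote the replacement of every $m_j$ by $\bar m_j=\kappa m_j$, where $\kappa^2=1+L^{-1}\log(4\sqrt L)$. Since $\kappa\to1$, both $\bar\phi_j-\phi_j$ and its derivative are $o(N)$, uniformly in $j$ and for bounded $s$. Put
$$B_j(s,\xi)=\exp\big(\bar\phi_j(s)-s\operatorname{Re}\xi\big).$$

**Lemma 2.** *For every finite $s\in[0,\beta]$,*
$$|v_j|\le B_j\le1\ \text{ on }\bar\phi_j'(s)+S,\qquad|u_j|\le2B_j\ \text{ on }\mathbb R\cup(\bar\phi_j'(s)+S).\tag{11}$$
*If $s\ge\bar m_j$, then also $v_j\le B_j$ on $\mathbb R$.*

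*Proof.* Convexity of $\bar\phi_j$ gives $B_j\le1$ on the sector. The bound on $u_{K+1}$ holds with $\bar\phi_{K+1}=0$, and we use downward induction. Put $s_j=\min(\bar m_j,\beta)$. For $s\ge s_j$,
$$4\sqrt L\,\lambda_j(s)\le e^{\bar\phi_j(s)-\bar\phi_{j+1}(s)},\qquad\sigma_j^2s\le\bar\phi_j'(s)-\bar\phi_{j+1}'(s).$$
Lemma 1 therefore gives $|v_j|\le B_j$ on $\mathbb R$ and on the sector. The bound on $u_j$ follows from (6), and from $u_j\le v_j$ on $\mathbb R$.

On $[0,s_j]$ the function $\bar\phi_j$ is linear. As $s$ decreases in this range, the sector stays fixed and the bound on it weakens. To the left of the apex we use $u_j\le1$.

For $K=\infty$, truncate the tree and pass to the limit, in which $v_j$ converges locally uniformly. ∎

Now let $\max(0,x-y)<s<x<\beta$. We compute $\hat u_j(z)$ along $(-\infty,\bar\phi_j'(s)]$ and then along the slanted edge of the sector. This deformation is allowed for large $N$. Indeed, the integrand decays exponentially within bounded distance of the edge by (11), and in the rest of the sector by (11) with some $s'\in(x,\beta)$ in place of $s$. The result is
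$$|\hat u_j(z)|\le C\exp\big(\bar\phi_j(s)+(x-s)\bar\phi_j'(s)\big),\tag{12}$$
locally uniformly in $z$. Taking $j=1$ and then $s\downarrow\max(0,x-y)$ gives $\limsup\Psi_N\le\Phi$ for $x,y>0$. The case $y<0$ follows by conjugation.

### 3.4 The real axis

**Lemma 3.** *For each real $s<\beta$, $\ \log\langle e^{sX_j}\rangle=\phi_j(s)+o(N)$ uniformly in $j$.*

*Proof.* For $0<s<s'<\beta$, the bound $u_j\le\min(1,2B_j(s',\cdot))$ gives $\hat u_j(s)\le Ce^{s\bar\phi_j(s')/s'}$. Letting $s'\downarrow s$ proves the upper bound for $s>0$. Jensen's inequality then gives $\langle X_j\rangle\le\phi_j'(0)+o(N)$, and hence the lower bound for $s<0$.

For the other two bounds, let $Y_k$ be the analogue of $X$ for level $k$ alone. We have
$$\langle e^{sX_j}\rangle\ge\prod_{k\ge j}\langle e^{sY_k}\rangle\qquad(0<s<\beta),$$
and the reverse inequality for $s<0$. This follows by applying Jensen's inequality for $t\mapsto t^{s/\beta}$ to the Gibbs weights of one level at a time. At $\beta=\infty$ it follows by choosing the path greedily.

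The REM formula [11] gives $\langle Y_k\rangle\ge(1-o(1))f_k$, uniformly in $\sigma_k$. Indeed, for fixed $a\in[0,1)$, with high probability at least $b_k^{1-a^2-o(1)}$ weights exceed $a\sigma_k^2m_k$, and
$$f_k=\max_{0\le a\le1}\big[a\sigma_k^2m_k+(1-a^2)\beta^{-1}\log b_k\big].$$
The negative part of $Y_k$ has mean $O(\sigma_k)=o(f_k)$.

For $0<s\le m_k$, Jensen's inequality now gives the required lower bound on $\langle e^{sY_k}\rangle$. For $s>m_k$, the event that some weight exceeds $s\sigma_k^2$ gives $\langle e^{sY_k}\rangle\ge\lambda_k(s)e^{-o(\sigma_k^2)}$.

For $s<0$, fix $r$ and form $r$ disjoint groups of $\lfloor b_k/r\rfloor$ weights. Then $Y_k$ is at least the average of its $r$ independent analogues. Gaussian concentration gives
$$\log\langle e^{sY_k}\rangle\le s(1-o(1))f_k+s^2\sigma_k^2/(2r).$$
Sum over $k$, and let $r\to\infty$ after $N\to\infty$. ∎

Since $|F_N(z)|\le F_N(x)$, the $\Psi_N$ are locally uniformly bounded above, and $\limsup\Psi_N\le\Phi$ on the whole half-plane. Let $\Psi$ be a subsequential limit.

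If $q$ is constant on an open interval, then $\Phi$ is harmonic on the region where $x-|y|$ lies in that interval. This region is connected and meets the real axis, so $\Psi=\Phi$ on its closure by (P1). This proves Theorem 1 for finite-step RSB. It remains to treat nonreal points for which $x-|y|$ is interior to the support of $dq$.

### 3.5 Absence of cancellation between levels

Suppose that $\Psi(z_0)<\Phi(z_0)$, where $z_0=x_0+iy_0$, $y_0>0$, and $s_0=x_0-y_0$ is interior to the support. We work along the subsequence and derive a contradiction. By (2) and upper semicontinuity,
$$|\hat u_1|\le e^{N(\Phi(z_0)-c)}\tag{13}$$
on a disc $D$ around $z_0$, which we shall shrink a few times.

Fix a small $\epsilon>0$ and then a smaller $\eta>0$. We choose them so that $[s_0-\eta,s_0+\eta]$ is interior to the support and, with $\mu=s_0-2\eta$,
$$s_0<2(\mu-\epsilon),\qquad\epsilon x_0+\eta<y_0,\qquad(s_0+\eta)^2<\mu^2+\epsilon^2.\tag{14}$$
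Let $J=\{j:|m_j-s_0|\le\eta\}$, and let $j_+$ be the first level after $J$. There are $O(N)$ levels before $j_+$, and they all have $f_j=\sigma_j^2m_j$. On $J$ we have $cL\le\sigma_j^2\le CL$, so that $L=O(N)$. The support condition gives:

$(*)$ The levels with $m_j$ in any fixed open subinterval of $[s_0-\eta,s_0+\eta]$ have total variance at least $cN$.

**Step 1: centring each level.** Put $\zeta=\mu+i\epsilon$, and note that $|e^{-\zeta\xi}|\le1$ on $S$. For $j\in J$, let $a_j$ be the least real $a$ such that
$$|v_j(a+\xi)|\le|e^{-\zeta\xi}|\qquad\text{for all }\xi\in S.\tag{15}$$
The admissible values of $a$ form a closed half-line. It contains $\bar\phi_j'(0)$, by Lemma 2 with $s=\mu$. Conversely, $u_j(a_j+t)\le\min(1,e^{-\mu t})$ gives $\hat u_j(\mu/2)\le Ce^{\mu a_j/2}$. Comparing with Lemma 3, we obtain
$$\delta_j:=a_j-\phi_j'(0)=o(N)\quad\text{uniformly on }J.$$

The function $\log v_j(\xi)+\xi^2/(2\sigma_j^2)$ is convex on $\mathbb R$, and $v_j\le b_j$. Together these imply $\frac12\sigma_j^2[(\log v_j)']^2\le\log(b_j/v_j)$, a form of Hamilton's gradient estimate [12]. Thus $|(\log v_j)'|\le m_j$ wherever $v_j\ge1$, and
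$$v_j(a_j-t)\le e^{m_jt}\qquad(t\ge0).\tag{16}$$

Put $\gamma_j(z)=e^{-za_j}\hat w_j(z)$. Deform the contour as for (12), now with apex $a_j$. Use $w_j\le v_j$ and (16) on the real part of the contour, and $|w_j|\le|v_j|^2$ and (15) on the slanted part. This shows that the $\gamma_j$ are locally uniformly bounded, for large $N$, on
$$U=\{s_0+\eta<x<\beta,\ \ x-|y|<2(\mu-\epsilon)\}.$$
By (14), this connected domain contains $z_0$. Decreasing $\eta$ at the outset if necessary, it also contains a real point $x_1$.

**Step 2: only the levels in $J$ matter.** With $\Lambda_j=\prod_{k<j}\lambda_k$, iteration of (7) gives
$$\hat u_1=\Lambda_{j_+}\hat u_{j_+}-\sum_{j<j_+}\Lambda_j\hat w_j.\tag{17}$$
For $j\le j_+$, set
$$Q_j(z)=\log|\Lambda_j(z)|+x\phi_j'(0)=x\phi_1'(0)+\frac12\sum_{k<j}\sigma_k^2\operatorname{Re}(z-m_k)^2.$$
Since $\operatorname{Re}(z_0-m)^2=(s_0-m)(x_0+y_0-m)$, we have $Q_j(z_0)=N\Phi(z_0)+o(N)$ whenever $m_j\to s_0$. By $(*)$, we also have $Q_{j_+}(z_0)\le N(\Phi(z_0)-c)$. The first term of (17) is at most $e^{Q_{j_+}(z)+o(N)}$ in modulus, by (12) with $s=s_0+\eta$.

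For $j<\min J$, choose $\tau\in(0,1]$ with $(1+\tau)s_0<x_0$. Lemma 2 and (6) give $|w_j|\le B_j(s_0,\cdot)^{1+\tau}$ on $\mathbb R\cup(\bar\phi_j'(s_0)+S)$. The same deformation gives, near $z_0$,
$$\log|\Lambda_j\hat w_j|\le\big[\log|\Lambda_j(z)|+\phi_j(s_0)+(x-s_0)\phi_j'(s_0)\big]-\tau\big[s_0\phi_j'(s_0)-\phi_j(s_0)\big]+o(N).$$
At $z_0$, the first bracket equals $\phi_1(s_0)+y_0\phi_1'(s_0)=N\Phi(z_0)+o(N)$. The second equals $\frac12\sum_{k\ge j}\sigma_k^2(s_0^2-m_k^2)_+$, which is at least $cN$ by $(*)$.

All these exponents have gradients $O(N)$ in $z$. Put $T_j=\Lambda_je^{za_j}$, so that $\log|T_j|=Q_j+x\delta_j$. After shrinking $D$, (13) and (17) give
$$\Big|\sum_{j\in J}T_j\gamma_j\Big|\le e^{N(\Phi(z_0)-c)}\quad\text{on }D.\tag{18}$$

**Step 3: a distinguished level.** Let $\Theta_j=\sum_{k<j}\sigma_k^2(m_k-s_0)$, and choose $l\in J$ to maximize $\delta_j-\epsilon\Theta_j$. Then
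$$\delta_j-\delta_l\le\epsilon(\Theta_j-\Theta_l)\qquad(j\in J).\tag{19}$$
Since $\delta_j=o(N)$, we have $\Theta_l\le\min_J\Theta_j+o(N)$. By $(*)$, this forces $m_l\to s_0$, and then $m_{l\pm1}\to s_0$. In particular $l\pm1\in J$, and $\log|T_l(z_0)|=N\Phi(z_0)+o(N)$.

Let $A_+$ and $A_-$ be the sums of $T_j\gamma_j/T_l$ over $j\in J$ with $j>l$ and $j<l$, respectively. After shrinking $D$ again, (18) and $L=O(N)$ give
$$A_-+\gamma_l+A_+=O(e^{-cL})\quad\text{on }D.\tag{20}$$

**Step 4: $\gamma_l$ is exponentially small.** We adapt an argument of M. Riesz from the theory of natural boundaries of power series (see [13]). By (14), the quantity $\frac12\operatorname{Re}(z-m)^2+\epsilon x(m-s_0)$ decreases in $m\in[s_0-\eta,s_0+\eta]$ when $z$ is near $z_0$. Put
$$\omega=\tfrac12(z-m_l)^2+\epsilon(m_l-s_0)z-iy_0^2.$$
Then (19) gives, for $j\in J$,
$$\log\Big|\frac{T_j}{T_l}\Big|\le\begin{cases}\ \ \operatorname{Re}\omega\,\sum_{l\le k<j}\sigma_k^2,&j>l,\\[2pt] -\operatorname{Re}\omega\,\sum_{j\le k<l}\sigma_k^2,&j<l.\end{cases}$$
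The map $z\mapsto\omega$ converges to a polynomial with a simple zero at $z_0$. It is therefore a conformal coordinate, and a fixed disc $|\omega|\le r$ corresponds to a neighbourhood of $z_0$ in $D$.

Summing a geometric series gives $|A_+|\le C/(e^{cL|\operatorname{Re}\omega|}-1)$ on the left half of this disc. The same bound holds for $A_-$ on the right half. By (20), both functions are then at most $C/|\operatorname{Re}\omega|$ on the whole disc.

On the boundary circle, $|r^2+\omega^2|=2r|\operatorname{Re}\omega|$. The maximum principle therefore gives $|(r^2+\omega^2)A_\pm|\le C$, so the $A_\pm$ are locally uniformly bounded in $|\omega|<r$. Each is $O(e^{-cL})$ on a small disc in its own half. By (P2), both are $O(e^{-cL})$ on a fixed disc around $z_0$, and by (20) so is $\gamma_l$. Applying (P2) on $U$, we obtain
$$\gamma_l(x_1)=O(e^{-cL}).\tag{21}$$

**Step 5: $\gamma_l$ is not exponentially small.** The cases $j=l\pm1$ of (19) give
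$$a_l-a_{l+1}\ge\sigma_l^2m_l-o(L),\qquad a_{l-1}-a_l\le\sigma_{l-1}^2m_{l-1}+o(L).\tag{22}$$

We first show that (15), for $j=l$ and $a=a_l$, is an equality at some real point. Let $a'\le a_l$ be the least $a$ for which (15) holds for all real $\xi\ge0$. Put $a=\max(a',\,a_{l+1}+\sigma_l^2\mu)$, and let $\xi=\xi_1+i\xi_2\in S$.

If $\xi_2\le\epsilon\sigma_l^2$, the convolution formula gives
$$|v_l(a+\xi)|\le e^{\xi_2^2/(2\sigma_l^2)}\,v_l(a+\xi_1)\le e^{\epsilon\xi_2-\mu\xi_1}=|e^{-\zeta\xi}|.$$
If $\xi_2\ge\epsilon\sigma_l^2$, then $a+\xi\in a_{l+1}+\sigma_l^2\zeta+S$. We have $|e^{\zeta t}u_{l+1}(t)|\le2e^{\mu a_{l+1}}$ on $\mathbb R\cup(a_{l+1}+S)$. Lemma 1 and (14) therefore give
$$|e^{\zeta\xi}v_l(a+\xi)|\le4\sqrt L\,e^{\sigma_l^2(m_l^2-\mu^2-\epsilon^2)/2}\le1.$$

Hence $a_l\le a$. But $a_l>a_{l+1}+\sigma_l^2\mu$ by (22), so $a_l=a'$. Since $e^{\mu t}v_l(t)\to0$ as $t\to+\infty$, minimality of $a'$ yields $t_N\ge0$ with
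$$v_l(a_l+t_N)=e^{-\mu t_N}.$$

Next we show that $t_N=o(L)$. Write $\sigma=\sigma_{l-1}$ and $m=m_{l-1}$. Suppose that $t_N\ge2\nu\sigma^2$ infinitely often, for some fixed $\nu\in(0,\eta)$. Evaluate $v_{l-1}$ at $\xi=a_l+t_N+\sigma^2(m-\nu)$. Restricting the convolution to weights above $\sigma^2(m-\nu)$ and using (6), we get
$$\log v_{l-1}(\xi)\ge-\mu t_N+\sigma^2(m\nu-\nu^2/2)-o(L).$$
By (22), $\xi-a_{l-1}\ge t_N-\nu\sigma^2-o(L)\ge0$. So (15) gives
$$\log v_{l-1}(\xi)\le-\mu t_N+\sigma^2\mu\nu+o(L).$$
These two bounds are incompatible, because $m\to\mu+2\eta$.

Finally, since $w_l$ is nonincreasing, (6) gives
$$\gamma_l(x_1)\ge w_l(a_l+t_N)\int_{-\infty}^0e^{x_1\xi}\,d\xi\ge\frac{e^{-2\mu t_N}}{6x_1}=e^{-o(L)}.$$
This contradicts (21). Every subsequential limit therefore equals $\Phi$, and Theorem 1 is proved. ∎

## 4. Replica zeros for a fixed branching number

### 4.1 Model definition and locus of zeros

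Take $\beta=\infty$, $K=\infty$, and
$$b_j=b,\qquad L=\log b,\qquad\rho=e^{-L/N},\qquad\sigma_j^2=2L\rho^{2(j-1)}.\tag{23}$$
This is a discounted branching random walk [14], with $m_j=\rho^{-(j-1)}$. Whenever $\log b=o(N)$, assumption (A) holds with $f=2$ and $q(s)=(1-s^{-2})\mathbf 1_{\{s>1\}}$. There is thus full RSB on $(1,\infty)$, and
$$\phi(s)=2s+I(s)\mathbf 1_{\{s>1\}},\qquad I(z)=\int_1^z\frac{(t-1)^2}{t}\,dt=\log z+\frac{z^2}2-2z+\frac32.\tag{24}$$
If also $b\to\infty$, Theorem 1 shows that the zeros fill the wedge $x-|y|>1$, with density $2|y|/[\pi(x-|y|)^3]$.

For fixed $b$, define
$$\alpha=\min\big(\tfrac15,\,L^{-1/2}\big),\qquad\Sigma=\{z\neq0:|\arg z|<\alpha/2\},\qquad\Omega=\{z\in\Sigma:x>1,\ \operatorname{Re}I(z)>0\}.$$
The open set $\Omega$ contains $(1,\infty)$. Put
$$P(z)=e^{3N/2}\,z^N\exp\frac{Lz^2}{1-\rho^2}=\exp\big(N[2z+I(z)]+O(|z|^2)\big).$$

**Theorem 2.** *In the model (23), fix any $b\ge2$ and let $N\to\infty$.*

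*(i) For every real $s$, $N^{-1}\log F_N(s)$ converges to the same function $\phi(s)$ of (24).*

*(ii) There are positive constants $h_N=e^{o(N)}$ such that $F_N(z)=h_NP(z)\,(1+O(e^{-cN}))$ on each compact subset of $\Omega$. In particular, such a subset contains no zeros for large $N$.*

*(iii) $N^{-1}\log|F_N|\to2x+\mathbf 1_\Omega\operatorname{Re}I$ in $L^1_{\rm loc}(\Sigma)$. The limiting zero distribution in $\Sigma$ is $|I'(z)|\,|dz|/(2\pi)$ on the two arcs of $\partial\Omega\cap\Sigma$. These arcs leave $z=1$ at the angles $\pm\pi/6$.*

### 4.2 An exact equation for the moment

By self-similarity, $X$ is the maximum of $b$ independent variables $Y^{(i)}$. Each is a first-level weight plus $\rho$ times an independent copy of $X$. Therefore
$$F_N(z)=e^{L(1+z^2)}F_N(\rho z)-W(z),$$
where $W(z)$ is the mean of the sum of $e^{zY^{(i)}}$ over the indices other than the maximizing index $i^*$. For $x\ge0$, we have $e^{xY^{(i)}}\le e^{x(Y^{(i)}+Y^{(i^*)})/2}$. Summing over pairs of distinct indices gives
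$$|W(z)|\le b^2\langle e^{xY^{(1)}/2}\rangle^2\le b^2F_N(x/2)^2.\tag{25}$$
Since $P(z)=e^{L(1+z^2)}P(\rho z)$, the functions $H=F_N/P$ and $R=W/P$ satisfy
$$H(z)=H(\rho z)-R(z).\tag{26}$$

### 4.3 The real axis

We prove (i). Since $W\ge0$ on $\mathbb R$, we have $F_N(1)\le e^{2L}F_N(\rho)\le e^{2L}F_N(1)^\rho$. Hence $\log F_N(1)\le2N+O(1)$, and Jensen's inequality gives $F_N(s)\le Ce^{2Ns}$ on $[0,1]$. In particular $H\le C$ on $[\rho,1]$, and (26) extends this bound to $[1,\infty)$. Thus
$$\log F_N(s)\le N\phi(s)+C(1+s^2)\qquad(s\ge0).\tag{27}$$

For the lower bound, let $M_k$ be the largest path sum in a $b$-ary tree of depth $k$ whose weights all have variance $2L$. Choose a path in our tree greedily, $k$ levels at a time. The blocks are independent, and their contributions to the logarithm of the moment form a Riemann sum with nonnegative terms. For $s>0$, this gives
$$\liminf_N\frac1N\log F_N(s)\ge\frac1{kL}\int_0^s\log\langle e^{tM_k}\rangle\,\frac{dt}t.\tag{28}$$

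The Hammersley–Kingman–Biggins theorem [15] states that $M_k/k\to2L$ almost surely. By Gaussian concentration, the convergence also holds in mean. So $\liminf_k(kL)^{-1}\log\langle e^{tM_k}\rangle\ge2t$.

For $t\ge1$ this improves to $1+t^2$, because $e^{-kLt^2}\langle e^{tM_k}\rangle$ is nondecreasing in $t$. Indeed, it is the sum over paths of the probability that the path is maximal after each of its weights is raised by $2Lt$. Letting $k\to\infty$ in (28) and using Fatou's lemma gives the lower bound $\phi(s)$.

The same greedy path, together with (27), gives $\langle X\rangle=2N+o(N)$. For $s<0$, Jensen's inequality gives the lower bound. For the upper bound, $X$ is at least the average of the best path sums through the $b^r$ vertices at depth $r$. Gaussian concentration in the independent subtrees gives
$$\log F_N(s)\le s\rho^r\langle X\rangle+s^2N/(2b^r)+O(1)$$
for fixed $r$. Letting $r\to\infty$ after $N\to\infty$ proves (i).

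### 4.4 The zero-free region

We work in the sector $|\arg z|\le\alpha$, where $|y|<x/4$. By (25) and (27), for large $N$,
$$|R(z)|\le Ce^{-N\operatorname{Re}I(z)}\quad(1\le x\le2),\qquad|R(z)|\le e^{-cNx^2}\quad(x\ge2).\tag{29}$$
The second bound uses the following inequality for $x\ge2$:
$$\operatorname{Re}I(z)-2I(x/2)\ge\tfrac7{32}x^2-\tfrac32+\log\tfrac4x\ge cx^2.$$

Follow a ray from the origin, starting at its point $z^*$ with $x=1$. There $\operatorname{Re}I=\frac12\log(1+y^2)-\frac12y^2\le0$. The derivative of $\operatorname{Re}I$ with respect to $\log|z|$ is $(x-1)^2-y^2$. So $\operatorname{Re}I$ decreases until $x-1=|y|$, increases afterwards, and is positive for $x\ge2$. At the minimum,
$$|y|\le\frac{\tan\alpha}{1-\tan\alpha}\le1.28\,\alpha,\qquad|I(z)|\le\frac{|z-1|^3}3\le2\alpha^3.$$
On the part $\rho<x\le1$ of the ray, (27) gives
$$|H(z)|\le Ce^{-N\operatorname{Re}I(z^*)}.\tag{30}$$

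Now define
$$H_\infty(z)=H(z)-\sum_{k\ge1}R(\rho^{-k}z).\tag{31}$$
This function is analytic by (29), and $H_\infty(\rho z)=H_\infty(z)$ by (26). To bound it, we may therefore take $\rho<x\le1$. The sum has $O(N)$ terms whose argument has real part at most $2$. Hence (29) and (30) give $|H_\infty|\le CNe^{2N\alpha^3}$ throughout the sector.

A periodic function with a short period that is analytic in a wide strip is nearly constant, as is familiar from branching processes [16]. Here $H_\infty(e^\tau)$ has period $L/N$ in the strip $|\operatorname{Im}\tau|\le\alpha$. Its $\ell$th Fourier coefficient is therefore at most
$$CN\exp\big(2N\alpha^3-2\pi|\ell|N\alpha/L\big)$$
in modulus. Let $h_N\in\mathbb R$ be the zeroth coefficient. Since $\alpha^2\le1/L$, summing over $\ell\ne0$ gives
$$|H_\infty-h_N|\le CNe^{N\alpha(2\alpha^2-\pi/L)}=O(e^{-cN})\quad\text{on }\Sigma.\tag{32}$$

A point of $\Omega$ lies beyond the minimum of $\operatorname{Re}I$ on its ray. By (29), the sum in (31) is thus $O(e^{-cN})$ on compact subsets of $\Omega$, and there $H=h_N+O(e^{-cN})$. By (i), $H(2)=e^{o(N)}$, so $h_N=e^{o(N)}$. This proves (ii).

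For (iii), take $z\in\Sigma\setminus\Omega$ with $x>1$, so that $\operatorname{Re}I(z)\le0$. If $z$ lies beyond the minimum on its ray, use (29), (31) and (32). Otherwise iterate (26) back to $\rho<x\le1$, and use (29) and (30). In both cases
$$|H(z)|\le e^{-N\operatorname{Re}I(z)+o(N)},$$
which means $|F_N(z)|\le e^{2Nx+o(N)}$. For $x\le1$, the same bound follows from (27).

The set $\Sigma\setminus\Omega$ meets each ray in an initial segment. Its interior is therefore connected, and it contains $(0,1)$. By (i) and (P1), every subsequential limit equals $2x$ there. Together with (ii), this proves the convergence in (iii).

The normal derivative of the limit jumps by $|I'|$ across the two arcs, which gives the density. The angles follow from $I(z)=\frac13(z-1)^3+O((z-1)^4)$ and the inclusion $\Omega\subset\{|y|<x-1\}$. ∎

### 4.5 Remarks

The two limits agree on the real axis, and near $(1,\infty)$ they differ by
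$$\Phi(z)-\big(2x+\operatorname{Re}I(z)\big)=\tfrac13\phi'''(x)|y|^3+O(y^4).$$
For fixed $b$, the moment is thus exponentially smaller than the competition of finite-step branches predicts. In particular, the divergence required in (B) cannot be dropped from Theorem 1.

The following explanation is heuristic and was not used above. Neighbouring dominant terms of (17) differ in phase by about $\sigma_j^2y^2$. When this is well below $2\pi$, the sum can cancel like an oscillatory integral. This requires $|y|\lesssim(\log b)^{-1/2}$, a range that disappears as $b\to\infty$.

## 5. Summary

Under assumptions (A) and (B), we have determined the limiting distribution of the replica zeros of the Gaussian GREM in $\operatorname{Re}n<1$. Full RSB with an absolutely continuous Parisi function appears as an area density that vanishes linearly at the real axis. The Parisi function is recovered by counting zeros, as in (10).

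This distribution is not determined by the thermodynamics. The self-similar zero-temperature model (23) has the same Parisi function and the same real generating function for fixed and for diverging branching number. Its zeros accumulate on the whole full RSB interval in the diverging case, and at no interior point of it in the fixed case. The incident angle also changes, from $\pi/4$ to $\pi/6$. An absence of replica zeros along an interval therefore does not exclude full RSB there.

For fixed branching number, our result covers only the model (23) inside the sector $\Sigma$. The zeros outside this sector remain to be determined, as do those for other analytic variance profiles and for positive temperature.

## References

[1] K. Ogure and Y. Kabashima, On analyticity with respect to the replica number in random energy models II: zeros on the complex plane, *J. Stat. Mech.* (2009) P05011.

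[2] T. Obuchi, Y. Kabashima and H. Nishimori, *J. Phys. A* **42** (2009) 075004.

[3] T. Obuchi, Y. Kabashima, H. Nishimori and M. Ohzeki, arXiv:1004.3118.

[4] B. Derrida, *J. Physique Lett.* **46** (1985) L401.

[5] A. Bovier and I. Kurkova, *Ann. Inst. H. Poincaré Probab. Statist.* **40** (2004) 439 and 481.

[6] K. Takahashi, Replica analysis of partition-function zeros in spin-glass models, arXiv:1101.3658.

[7] Z. Kabluchko and A. Klimovsky, Generalized random energy model at complex temperatures, arXiv:1402.2142.

[8] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983).

[9] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).

[10] B. Derrida and H. Spohn, *J. Stat. Phys.* **51** (1988) 817.

[11] B. Derrida, *Phys. Rev. B* **24** (1981) 2613.

[12] R. S. Hamilton, *Comm. Anal. Geom.* **1** (1993) 113.

[13] J. Breuer and B. Simon, *Adv. Math.* **226** (2011) 4902.

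[14] K. B. Athreya, *Adv. Appl. Probab.* **17** (1985) 53.

[15] J. D. Biggins, *Adv. Appl. Probab.* **8** (1976) 446.

[16] J. D. Biggins and N. H. Bingham, *Math. Proc. Cambridge Philos. Soc.* **110** (1991) 545.
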